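# The complexity of the cost-sensitive constrained Lasso path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost-sensitive constrained Lasso fits a sparse linear model while bounding the mean squared error on each of $L$ groups of observations. Its path of solutions is curved, so the known counts of Lasso segments do not apply to it.

In this work we determine how the worst-case number of analytic pieces of this path grows with $L$. The answer depends on the number $p$ of predictors and on the dimension $r$ of the space spanned by the Gram matrices of the groups. For $r<p\le L$ it is $(\Theta(L/p))^{\lfloor (p+r)/2\rfloor}$, with absolute constants. For larger $r$, the exponent stops at $p-1$ if the thresholds are fixed, and at $p$ if they require a percentage improvement over the Lasso. For fixed thresholds we also find the exponent for the number of changes in the selected predictors. The lower bounds hold even when all the designs are arbitrarily close to orthonormal and the unconstrained Lasso path has a single breakpoint.

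## 1 Introduction

Let $\mathbf y\in\mathbb R^n$ be a response vector and $\mathbf X$ an $n\times p$ matrix of predictors with full column rank. The Lasso [16] estimates the coefficients of the linear model by

$$\hat\beta^{Lasso}(\lambda)=\arg\min_\beta\ \frac1n\|\mathbf y-\mathbf X\beta\|^2+\lambda\|\beta\|_1. \tag{1}$$

As $\lambda$ varies, this estimator traces a polygonal path, which can be followed one segment at a time [7]. The cost of doing so depends on the number of segments, whose maximum is $(3^p+1)/2$ by a theorem of Mairal and Yu [11].

Blanquero, Carrizosa, Ramírez-Cobo and Sillero-Denamiel [5] introduced the cost-sensitive constrained Lasso (CSCLasso), which adds to (1) an upper bound on the mean squared error (MSE) of each of $L$ groups. The method is intended for heterogeneous samples. Since the groups may overlap, $L$ can be much larger than $p$. Its authors observed on the `prostate` dataset that the path is no longer piecewise linear, and they evaluated it on a grid. The path does, however, consist of finitely many analytic arcs. We ask how many there can be, and whether the heterogeneity of the groups affects the answer.

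The relevant measure of heterogeneity turns out to be the dimension $r$ of the linear span of the groups' Gram matrices. Table 1 shows the worst-case exponent of $L$ for eight predictors, the number in the `prostate` dataset.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|---|
| Pieces, fixed thresholds | 4 | 5 | 5 | 6 | 6 | 7 | 7 | 7 |
| Pieces, Lasso-based thresholds | 4 | 5 | 5 | 6 | 6 | 7 | 7 | 8 |
| Support changes, fixed thresholds | 4 | 4 | 5 | 5 | 6 | 6 | 6 | 6 |

*Table 1: Worst-case exponent of $L$ for $p=8$, from Theorems 1–3.*

Until the exponent reaches its ceiling, an additional dimension of heterogeneity has the same effect as an additional predictor. The size of the differences between the designs plays no role. The two ways of choosing thresholds proposed in [5] give different exponents exactly when $r\ge p$.

The closest earlier results concern linear constraints. Path algorithms for that case are given in [8] and [10], and the latter bounds the number of segments by $3^p2^L$. For fixed $p$, the upper bound theorem [12] gives $O(L^{\lfloor p/2\rfloor})$ segments. Amenta and Ziegler [2] showed that parametric linear programs attain this order, and a related construction yields exponentially long paths for support vector machines [9]. Our results show that quadratic constraints can nearly double the exponent.

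Several of our tools come from other settings. Linearizing quadrics by adding coordinates is standard in computational geometry [1, 3]. For spheres it leads to face counts of order $L^{\lceil p/2\rceil}$, which are known to be tight [3, 6] and correspond to $r=1$. Such counts do not say how many faces a single optimization path can visit. In our construction, appending variables at ever smaller scales follows [11], spending two variables to gain a factor of order $L/p$ follows [2], and composing sawtooth functions is familiar from [15]. The new ingredient is a step that gains the same factor with one variable and one new Gram matrix.

Section 2 defines the quantities to be counted, and Section 3 states the results. Section 4 describes the worst-case datasets, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 The CSCLasso path: definition and key aspects

### 2.1 Definition

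For $l=0,\dots,L$, let $(\mathbf y_l,\mathbf X_l)$ be a sample of size $n_l$, and write

$$MSE_l(\beta)=\frac1{n_l}\|\mathbf y_l-\mathbf X_l\beta\|^2,\qquad G_l=\frac1{n_l}\mathbf X_l'\mathbf X_l .$$

The CSCLasso problem is

$$\min_{\beta\in\mathbb R^p}\ \Phi_\lambda(\beta):=MSE_0(\beta)+\lambda\|\beta\|_1\quad\text{s.t.}\quad MSE_l(\beta)\le f_l(\lambda),\quad l=1,\dots,L. \tag{2}$$

We omit the intercept, which vanishes when each sample is centred. We assume that $G_0$ is positive definite. The groups may overlap, their designs may be singular, and no general position is assumed.

Let $J\subseteq(0,\infty)$ be an open interval on which (2) is feasible. For $\lambda\in J$ there is a unique solution $\hat\beta(\lambda)$. A *breakpoint* is a point of $J$ at which $\hat\beta$ is not real analytic, and the *pieces* are the intervals into which the breakpoints divide $J$. A *support change* is a point at which $\{j:\hat\beta_j(\lambda)\ne0\}$ is not locally constant. The *active set* of a feasible point is the set of constraints that hold there with equality.

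### 2.2 The threshold values

Two kinds of thresholds appear in [5]. *Fixed thresholds* do not depend on $\lambda$. They include those set by the user and those derived from least squares. *Lasso-based thresholds* are

$$f_l(\lambda)=(1-\gamma)\,MSE_l(\hat\beta^{Lasso}(\lambda)), \tag{3}$$

where $0<\gamma<1$ and the Lasso is fitted to $(\mathbf y_0,\mathbf X_0)$. Under (3), the feasible region moves with $\lambda$.

### 2.3 The role of the group designs

The *heterogeneity rank* of the data is

$$r=\dim\operatorname{span}\{G_1,\dots,G_L\}.$$

It equals $1$ when the same design is replicated in every group. Let $H_1,\dots,H_r$ be a basis of this span, and put

$$\varphi(\beta)=(\beta,\ \beta'H_1\beta,\dots,\beta'H_r\beta)\in\mathbb R^{p+r}.$$

Then $MSE_l(\beta)=a_l'\varphi(\beta)+c_l$ for suitable $a_l$ and $c_l$. Consequently,

$$MSE_l(\beta)-f_l(\lambda)=a_l'w-b_l, \tag{4}$$

where $w$ does not depend on $l$ and $b_l$ does not depend on $\lambda$. For fixed thresholds, take $w=\varphi(\beta)$ and $b_l=f_l-c_l$. For (3), take

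$$w=\varphi(\beta)-(1-\gamma)\varphi(\hat\beta^{Lasso}(\lambda)),\qquad b_l=-\gamma c_l.$$

In both cases, distinct active sets correspond to distinct faces of a single polyhedron in $\mathbb R^{p+r}$.

## 3 Theoretical properties

Throughout, $r\ge1$ and $L\ge p\ge2$. Maxima are taken over all datasets with $p$ predictors, at most $L$ groups and heterogeneity rank at most $r$, and over all feasible intervals $J$. The letters $c$ and $C$ denote positive absolute constants, and $C_{p,\varepsilon}$ depends only on $p$ and on an arbitrary $\varepsilon>0$.

### 3.1 Fixed thresholds

Let $N(p,r,L)$ be the maximum number of pieces under fixed thresholds.

**Theorem 1.** *Let $k=\min\{\lfloor (p+r)/2\rfloor,\ p-1\}$. Then*

$$\Big(\frac{cL}p\Big)^k\le N(p,r,L)\le\begin{cases}(CL/p)^k&\text{if } r\le p-1,\\ C_{p,\varepsilon}L^{k+\varepsilon}&\text{otherwise.}\end{cases}$$

In particular, $\max\{1,p-2\}$ different designs suffice to reach the largest exponent, although the Gram matrices could span a space of dimension $p(p+1)/2$.

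### 3.2 Lasso-based thresholds

Let $N_\gamma(p,r,L)$ be the maximum number of pieces under (3). The next result shows that the motion of the feasible region raises the ceiling by one.

**Theorem 2.** *Let $\gamma\in(0,1)$ and $k=\min\{\lfloor (p+r)/2\rfloor,\ p\}$. Then*

$$\Big(\frac{cL}p\Big)^k\le N_\gamma(p,r,L)\le\begin{cases}(CL/p)^k&\text{if } r\le p+1,\\ C_{p,\varepsilon}L^{k+\varepsilon}&\text{otherwise.}\end{cases}$$

For example, with two predictors and two designs, requiring a 10% improvement over the Lasso can produce order $L^2$ pieces. Fixed thresholds produce at most $L^{1+o(1)}$.

### 3.3 Changes in the selected predictors

A breakpoint need not alter the selected model. Let $S(p,r,L)$ be the maximum number of support changes under fixed thresholds.

**Theorem 3.** *Let $p\ge3$ and $k=\min\{\lfloor (p+r-1)/2\rfloor,\ p-2\}$. Then*

$$\big(2\lfloor L/p\rfloor-1\big)^k\le S(p,r,L)\le\begin{cases}(CL/p)^k&\text{if } r\le p-2,\\ C_{p,\varepsilon}L^{k+\varepsilon}&\text{otherwise.}\end{cases}$$

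*The lower bound already holds for the number of sign reversals of a single coefficient.*

None of these lower bounds requires correlated predictors.

**Proposition 1.** *For every $\eta>0$, the lower bounds of Theorems 1–3 hold for datasets with the following properties:*

1. *The groups are disjoint subsets of $(\mathbf y_0,\mathbf X_0)$, and the constraints are strictly feasible on $J$.*
2. *$G_0$ is the identity, and every $G_l$ is diagonal with diagonal entries in $\{1,1+\eta\}$.*
3. *The unconstrained Lasso path has exactly one breakpoint.*

## 4 Worst-case datasets

Fix $\eta>0$ and $m=\lfloor L/p\rfloor$. We build a convex program with a parameter $t\in[0,1]$ by repeatedly appending variables, with $m$ new constraints per variable. The Appendix converts the final program into data. We put $\sigma=0$ for fixed thresholds and $\sigma=1$ for Lasso-based thresholds.

### 4.1 Appending predictors

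A *probe* is a function

$$U(x,t)=x'Dx+b'x+b_0-\sigma t,$$

where $D$ is diagonal with diagonal entries in $\{1,1+\eta\}$. Our programs minimize an objective $F(x,t)$ subject to constraints $g_l(x,t)\le0$, where each $g_l$ is a probe. A program is *regular* if some point is strictly feasible for all $t$ and there is a unique solution $x(t)$ for each $t$. This solution is then continuous in $t$, by Lemma 1 in the Appendix.

We start from one of two programs without constraints, each with a distinguished probe.

- If $\sigma=0$, there is one variable and $F(x,t)=(x-2)^2+(4-2t)|x|$, so that $x(t)=t$. The probe is $x^2$.
- If $\sigma=1$, there are no variables and $F=0$. The probe is $-t$.

A *step* appends a block $z\in\mathbb R^s$, with $s\in\{1,2\}$. It adds a term $\psi(z,t)$ to the objective, adds $\|z\|^2$ to every old constraint function, and introduces constraints

$$P_i(x,t)+\|z\|^2\le\kappa_iMz_{j(i)}. \tag{5}$$

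Here the $P_i$ are probes, $M$ is large, and every coordinate of $z$ occurs on some right-hand side. We take

$$\psi=\|z\|^2+(4-2t)\|z\|_1\quad(\sigma=0),\qquad\qquad \psi=\|z\|_1\quad(\sigma=1).$$

In the last step only, we also allow

$$\psi=\|z\|^2+\sqrt2(4-2t)\|z\|_\infty\quad(\sigma=0),\qquad\qquad\psi=\|z\|_1+2z_s\quad(\sigma=1). \tag{6}$$

**Proposition 2.** *Apply a step to a regular program built in this way. The $P_i$ and $\kappa_i$ may depend on $M$, provided that they converge coefficientwise as $M\to\infty$, to limits with $\kappa_i^\infty>0$ and $P_i^\infty(x(t),t)>0$ on $[0,1]$. Then the new program is regular for large $M$. For each fixed $t$, its solution $(x^M,z^M)$ tends to $(x(t),0)$. For large $M$, each coordinate $j$ has an active constraint (5) with $j(i)=j$, and therefore*

$$Mz_j^M\longrightarrow\max_{i:\,j(i)=j}\ P_i^\infty(x(t),t)/\kappa_i^\infty. \tag{7}$$

### 4.2 Multiplying the oscillations

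A probe $U$ *alternates $N$ times* if there are $t_0<\dots<t_N$ and $u_-<u_+$ such that the values $U(x(t_\nu),t_\nu)$ lie alternately below $u_-$ and above $u_+$, starting on either side. Both starting probes alternate once. By adding a constant to $U$, we always arrange that its values along the path lie in $(A,2A)$ for some $A>0$.

We use three kinds of step. Each replaces the distinguished probe $U$ by a new probe $U^+$.

**Curved step** ($s=1$). Choose $u_1<\dots<u_m$ in $(u_-,u_+)$. Put $U^+=U+(1+\eta)z^2-Mz$ and impose

$$U^+\le\eta\,(z-u_i/M)^2,\qquad i=1,\dots,m. \tag{8}$$

The terms $\eta z^2$ cancel, so these constraints are convex. One of them is active at the solution, which makes $U^+$ a sawtooth function of $z$.

**Paired step** ($s=2$). Choose $u_1<\dots<u_{2m}$ in $(u_-,u_+)$. Let $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$, and impose

$$U-\frac{u_i}2+\|z\|^2\le\frac{Mz_{j(i)}}{2u_i},\qquad i=1,\dots,2m. \tag{9}$$

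Put $U^+=\|x\|^2+\|z\|^2-\sigma t+M'(z_1-z_2)$, where $M'$ is chosen large after $M$.

**Opening step** ($s=1$). This applies only to the starting program with $\sigma=0$. Choose $0<u_1<\dots<u_m<1$ and impose

$$1+2x^2-(x-u_i)^2+z^2\le Mz,\qquad i=1,\dots,m. \tag{10}$$

Put $U^+=x^2+z^2+(1-Mz)/2$.

**Proposition 3.** *For sufficiently large $M$ and $M'$, each of these steps gives a regular program. After the opening step, $U^+$ alternates $2m$ times. If $U$ alternates $N$ times, then $U^+$ alternates $2mN$ times after a curved step and $(2m-1)N$ times after a paired step. In the last case, $z_1-z_2$ itself reverses sign at least $(2m-1)N$ times.*

Every step extends the matrices of the old constraints by an identity block. Its new constraints use the matrix of $U$, extended in the same way. The matrix of $U$ is the identity unless the preceding step was curved. Hence

$$\#\{\text{distinct constraint matrices}\}\le1+\#\{\text{curved steps followed by another step}\}. \tag{11}$$

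A factor of order $m$ thus costs either two predictors, or one predictor and one Gram matrix. This explains the exponent $\lfloor(p+r)/2\rfloor$.

## 5 Conclusions and extensions

We have determined the worst-case exponent of the CSCLasso path for every heterogeneity rank and for both kinds of thresholds. Any method that lists all the pieces must produce this much output on some datasets, even when the designs are almost orthonormal.

Some questions remain. For large $r$, our bounds differ by a factor $L^\varepsilon$, which comes from general estimates for envelopes of functions. We have not determined the number of support changes under Lasso-based thresholds. Finally, the examples use responses on widely separated scales and Gram matrices that commute. It would be interesting to know whether the same exponents occur when the span of the Gram matrices is generic.

## Appendix: proofs

### Auxiliary results

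The Lasso path has at most $3^p$ segments, and the thresholds (3) are polynomials of degree at most two on each of them. Our upper bounds will absorb a factor $3^p$. We therefore assume that all thresholds are polynomials of degree at most two on $J$.

For $I\subseteq\{1,\dots,L\}$, let $\beta_I(\lambda)$ and $V_I(\lambda)$ be the solution and optimal value of (2) when only the constraints in $I$ are kept. The optimal value $V$ of the full problem satisfies

$$V(\lambda)=\max_{|I|\le p}V_I(\lambda),\qquad \hat\beta(\lambda)=\beta_I(\lambda)\ \text{ for every maximizing } I. \tag{12}$$

Indeed, the convex set $\{\Phi_\lambda<V(\lambda)\}$ and the $L$ constraint sets have empty intersection. By Helly's theorem, at most $p+1$ of them already have empty intersection. Since (2) is feasible, the first set is among these. This gives the formula for $V$, and uniqueness of $\beta_I$ gives the second assertion.

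**Lemma 1.** *Suppose that the objectives and constraint functions of a sequence of convex programs converge locally uniformly. If the limit program is strictly feasible and has a unique solution $x$, then any sequence of solutions $x_n$ converges to $x$.*

*Proof.* Strict feasibility and convexity give points $\tilde x_n\to x$ that are feasible for the $n$th program when $n$ is large. Suppose that $\|x_n-\tilde x_n\|\ge\epsilon>0$ along a subsequence. The point at distance $\epsilon$ from $\tilde x_n$ on the segment to $x_n$ is feasible and no worse than $\tilde x_n$. A limit of these points would be a second solution of the limit program. ∎

**Lemma 2.** *There is an absolute constant $C_0$ such that the following holds with $K=C_0^p$. Let $|I|\le p+1$, let $q(\beta,\lambda)$ be a polynomial of degree at most two, and put $h(\lambda)=q(\beta_I(\lambda),\lambda)$. Removing at most $K$ exceptional points divides $J$ into intervals on each of which $h$ is analytic, has constant sign (possibly zero), and satisfies $\Pi(\lambda,h(\lambda))=0$ for a nonzero polynomial $\Pi$ of degree at most $K$. Moreover, the graph of $V_I$ is semialgebraic, with complexity bounded in terms of $p$.*

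*Proof.* Let $T$ be the set of triples $(\lambda,\Phi_\lambda(\beta),q(\beta,\lambda))$ with $\lambda\in J$ and $\beta$ feasible for the constraints in $I$. Write $|\beta_j|=\xi_j^2$ with $\xi_j^4=\beta_j^2$, introduce squared slack variables, and sum the squares of all the resulting equations. Apart from the condition $\lambda\in J$, this expresses $T$ as a projection of the zero set of one polynomial of degree at most eight in $O(p)$ variables.

For one polynomial of bounded degree and three free variables, eliminating a block of $O(p)$ existential variables gives a description by $2^{O(p)}$ polynomials of degree $2^{O(p)}$ [4, Theorem 14.16].

The graph of $(V_I,h)$ consists of the points of $T$ whose second coordinate is least for their value of $\lambda$. This is a formula in five variables. With a fixed number of variables, cylindrical decomposition increases the number and the degrees of the polynomials only polynomially [4, Chapter 11]. The graphs of $V_I$ and $h$ therefore also have descriptions of size $2^{O(p)}$.

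Take a cylindrical decomposition of the plane adapted to the graph of $h$ and to the horizontal axis. Over each open interval of this decomposition, $h$ has constant sign and is a simple root of a polynomial of degree $2^{O(p)}$, hence analytic. ∎

**Lemma 3.** *(a) A polyhedron given by $L$ inequalities in $\mathbb R^d$ has at most $2^{d+1}\binom{L+d+1}{\lfloor d/2\rfloor}$ nonempty faces.*

*(b) Let $g_1,\dots,g_L$ be convex quadratic functions on $\mathbb R^d$, with $d\ge2$. For almost every $\delta\in\mathbb R^L$, the points satisfying $g_l\le\delta_l$ for all $l$ have at most $C_{d,\varepsilon}L^{d-1+\varepsilon}$ distinct active sets.*

*Proof.* (a) Intersect the polyhedron with a simplex whose interior meets the relative interior of every face. By the upper bound theorem [12], duals of cyclic polytopes maximize all face numbers for a given dimension and number of facets. With at most $L+d+1$ facets and dimension at most $d$, these polytopes have at most $2\binom{L+d+1}{\lfloor d/2\rfloor}$ vertices. Each vertex lies in at most $2^d$ faces.

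(b) By Sard's theorem, for almost every $\delta$ the gradients of the active constraints are linearly independent at every feasible point. By the implicit function theorem, every active set then survives all sufficiently small perturbations of the coefficients. We may thus assume that the $g_l$ are strictly convex and generic. If the feasible set is nonempty, independence of the gradients also gives a strictly feasible point, which we take as the origin.

For $u\ne0$, let $T_l(u)$ be the positive root $\theta$ of $g_l(\theta u)=\delta_l$. Every nonempty active set is the set of indices attaining $\min_lT_l(u)$ for some $u$ on one of the $2d$ hyperplanes $u_j=\pm1$. Sharir's theorem [13, 14] states that the lower envelope of $L$ semialgebraic functions of $d-1$ variables, of bounded complexity and in general position, has $O(L^{d-1+\varepsilon})$ faces. Apply it on each hyperplane. ∎

We use part (a) with $d\le2p+1$ and $k=\lfloor d/2\rfloor\ge p/3$. Since $L\ge p$, its bound is then at most $(CL/p)^k$, and any factor $2^{O(p)}$ can be absorbed into $C$.

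**Lemma 4.** *Let $q$ have degree at most two. If $h(\lambda)=q(\hat\beta(\lambda),\lambda)$ takes nonzero values of alternating signs at $N+1$ increasing points of $J$, then the path has at least $N/(K+2)$ pieces.*

*Proof.* By (12), the finitely many semialgebraic sets $\{\lambda:\hat\beta(\lambda)=\beta_I(\lambda)\}$ with $|I|\le p$ cover $J$. By Lemma 2, each piece therefore contains an open interval on which $\Pi(\lambda,h(\lambda))=0$, with $\Pi\neq0$ of degree at most $K$. By analyticity, this identity holds on the whole piece.

If $h$ is not identically zero on the piece, we may divide $\Pi$ by the largest power of its second variable that divides it. Then $\Pi(\cdot,0)$ is a nonzero polynomial that vanishes at every zero of $h$ in the piece. Each piece thus contains at most $K+1$ of the given points. There are fewer breakpoints than pieces, and the bound follows. ∎

### Proof of the upper bounds in Theorems 1 and 2

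Increase each threshold $f_l$ by a constant $\delta_l>0$, and denote the resulting solutions by $\beta^\delta$ and $\beta_I^\delta$. These programs are strictly feasible on $J$, so their solutions are continuous by Lemma 1. Moreover, for each $\lambda\in J$,

$$\beta^\delta(\lambda)\to\hat\beta(\lambda),\qquad\beta_I^\delta(\lambda)\to\beta_I(\lambda)\qquad\text{as }\delta\to0. \tag{13}$$

To see this, note that relaxing the constraints does not increase the optimal value. The relaxed solutions are therefore bounded, and each of their limit points solves the original program.

The image of a polynomial map from $\mathbb R^{p+1}$ to $\mathbb R^{p+2}$ has measure zero. Hence, for almost every $\delta$, at most $p+1$ constraints hold with equality at any $(\beta,\lambda)$. Take such a $\delta$, and let $\mathcal F$ be the family of active sets along $\beta^\delta$.

By (4) and Lemma 3(a), $|\mathcal F|\le(CL/p)^k$ in the first case of either theorem. For fixed thresholds and almost every $\delta$, Lemma 3(b) also gives $|\mathcal F|\le C_{p,\varepsilon}L^{p-1+\varepsilon}$. Let $B$ denote the applicable bound.

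If $I$ is the active set at $\lambda_0$, then

$$\beta^\delta=\beta^\delta_I\quad\text{in a neighbourhood of }\lambda_0. \tag{14}$$

Indeed, equality holds at $\lambda_0$ by convexity. By continuity, $\beta^\delta_I$ satisfies the remaining constraints nearby, so it solves the full program there.

Suppose that the active set is not locally constant at $\lambda_0$. By (14), $\lambda_0$ is an exceptional point of Lemma 2, applied to the relaxed program with this $I$ and with $q=MSE_l-f_l-\delta_l$ for some $l\in I$. Thus at most $(p+1)KB$ points divide $J$ into intervals, on each of which $\beta^\delta=\beta_I^\delta$ for a single $I$ with $|I|\le p+1$.

Now let $\delta\to0$ through admissible values. Along a subsequence, the number of intervals and their sets $I$ are constant, and their endpoints converge in $[0,\infty]$. By (13), $\hat\beta=\beta_I$ in the interior of each limiting interval. Lemma 2, applied to each coordinate, gives at most $pK$ breakpoints in each of these interiors. The total is $2^{O(p)}B$. This proves both upper bounds of Theorem 1 and the first of Theorem 2.

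For the remaining bound we use (12), which involves $n\le(L+1)^p$ functions $V_I$. For any two of them, Lemma 2 shows that $J$ splits into a number of points and intervals, bounded in terms of $p$, on each of which their difference has constant sign. Order the sets $I$, and list the first maximizer in (12) as $\lambda$ increases, without consecutive repetitions. Any two symbols alternate a bounded number of times in this list. It is therefore a Davenport–Schinzel sequence of bounded order, and has length $O(n^{1+\varepsilon/p})$ [14]. Each entry corresponds to an interval on which $\hat\beta=\beta_I$, with at most $pK$ breakpoints in its interior. The total is at most $C_{p,\varepsilon}L^{p+\varepsilon}$. ∎

### Proof of the upper bound in Theorem 3

The feasible set is fixed and the objective is strongly convex, so $\hat\beta$ is continuous. Every support change is thus an endpoint of a component of $\{\lambda:\hat\beta_j(\lambda)\ne0\}$ for some $j$.

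Fix $j$, and suppose that this set has at least $\nu$ components. Choose one point in each of $\nu$ components, and a zero of $\hat\beta_j$ between any two consecutive chosen points. Let $\theta>0$ be smaller than $|\hat\beta_j|$ at the $\nu$ points. By (13), for small generic $\delta$ the function $(\beta_j^\delta)^2-\theta^2$ is positive at those points and negative at the chosen zeros. It therefore has at least $\nu-1$ zeros at which its sign is not locally constant.

By (14), each such zero is exceptional in Lemma 2 for $q=\beta_j^2-\theta^2$ and for the active set $I$ of a feasible point on one of the hyperplanes $\beta_j=\pm\theta$. If $B'$ bounds the number of active sets on each hyperplane, then $\nu\le1+2KB'$.

On either hyperplane, one coordinate of $w$ in (4) is fixed. Lemma 3(a) with $d=p+r-1$ gives $B'\le(CL/p)^k$ when $r\le p-2$. Lemma 3(b) with $d=p-1$ gives $B'\le C_{p,\varepsilon}L^{p-2+\varepsilon}$ for every $r$. The number of support changes is at most $2p(1+2KB')$. ∎

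### Proof of Proposition 2

Let $x^\circ$ be strictly feasible for the old program for all $t$. Choose $Z>0$ larger than every value of $P_i^\infty(x^\circ,t)/\kappa_i^\infty$. For large $M$, the point with $x=x^\circ$ and all $z_j=Z/M$ is strictly feasible for all $t$. The new feasible sets are compact, so solutions exist.

If $\sigma=0$, the solution is unique because the objective is strictly convex. If $\sigma=1$, suppose that there were two solutions. All constraint functions are strictly convex, so their midpoint would be a strictly feasible solution. Both would then minimize the objective without constraints. This is impossible, since $\|(x,z)\|_1$ has one minimizer and $\|(x,z)\|_1+2z_s$ has none. The new program is therefore regular.

Fix $t$. Applying the construction of the first paragraph to strictly feasible points approaching $x(t)$ gives

$$F(x^M,t)+\psi(z^M,t)\le F(x(t),t)+o(1).$$

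The $P_i$ are bounded below uniformly for large $M$, so (5) gives $z_j^M\ge-O(1/M)$. For each permitted $\psi$, it follows that $\psi(z^M,t)\ge\|z^M\|-O(1/M)$. Also, $x^M$ is feasible for the old program, so $F(x^M,t)\ge F(x(t),t)$. Hence $z^M\to0$ and $F(x^M,t)\to F(x(t),t)$. The old objective is coercive, because (6) is used only in the last step. Uniqueness now gives $x^M\to x(t)$.

For large $M$ we thus have $P_i(x^M,t)>0$, and (5) forces every $z_j^M$ to be positive. Suppose that no constraint with $j(i)=j$ is active. All other constraints involve $z_j$ only through $+z_j^2$, so a small decrease in $z_j$ preserves feasibility. It also strictly decreases $\psi$, which is a contradiction. Therefore

$$Mz_j^M=\max_{i:\,j(i)=j}\ \big(P_i(x^M,t)+\|z^M\|^2\big)/\kappa_i ,$$

and (7) follows. ∎

### Proof of Proposition 3

Write $u(t)=U(x(t),t)$. By continuity, on each interval $[t_{\nu-1},t_\nu]$ we can choose increasing times at which $u$ visits any prescribed finite subset of $(u_-,u_+)$ in monotone order. This order reverses from one interval to the next. Only finitely many times are used below, so the pointwise conclusions of Proposition 2 suffice.

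*Curved step.* The constraints (8) have the form (5), with

$$P_i=U-\eta u_i^2/M^2,\qquad\kappa_i=1-2\eta u_i/M^2.$$

By Proposition 2, one of them is active and $Mz^M\to u(t)$. At the solution, therefore,

$$\frac{M^2}\eta\,U^+=\min_i\,(Mz^M-u_i)^2\longrightarrow\min_i\,(u(t)-u_i)^2.$$

The limit vanishes when $u(t)$ is one of the $u_i$. It is positive at every $t_\nu$, and when $u(t)$ is the midpoint of two consecutive $u_i$. This gives $2mN+1$ times at which the limit is alternately positive and zero. Hence $U^+$ alternates $2mN$ times for large $M$.

*Paired step.* Since $u(t)$ and the $u_i$ lie in $(A,2A)$, we have $u(t)-u_i/2>0$. Proposition 2 applies to (9) and gives

$$Mz_j^M\longrightarrow\max_{j(i)=j}\big(2u_iu(t)-u_i^2\big)=u(t)^2-\min_{j(i)=j}\,(u(t)-u_i)^2.$$

When $u(t)=u_i$, the limit of $M(z_1^M-z_2^M)$ is thus positive for odd $i$ and negative for even $i$. Each interval $[t_{\nu-1},t_\nu]$ contributes $2m-1$ sign reversals. For large $M'$, the probe $U^+$ has the sign of $z_1-z_2$ at all the chosen times.

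*Opening step.* Here $P_i=x^2+2u_ix+1-u_i^2$ is positive on $[0,1]$. Since one of the constraints (10) is active, at the solution we have

$$2U^+=(z^M)^2+\min_i\,(x^M-u_i)^2\longrightarrow\min_i\,(t-u_i)^2.$$

The points $u_i$, the midpoints between them and the endpoints $0$ and $1$ give $2m$ alternations. ∎

### Proof of Proposition 1 and of the lower bounds in Theorems 1–3

We first show how to turn quadratic functions into data. Let $D$ be positive definite, $\omega\ge0$ and $n\ge p+1$. Then $(\beta-\mu)'D(\beta-\mu)+\omega$ is the MSE of a sample of size $n$. It suffices to choose $\mathbf X'\mathbf X=nD$ and to add to $\mathbf X\mu$ a residual of squared norm $n\omega$, orthogonal to the columns of $\mathbf X$.

Next, suppose that the groups and a vector $a\in\mathbb R^p$ are given. For large $n_0$, the quadratic

$$n_0\|\beta-a\|^2-\sum_{l=1}^Ln_lMSE_l(\beta)$$

is strictly convex. After adding a constant, it is the residual sum of squares of $n_0-\sum_ln_l$ further observations. Pooling these observations with the groups gives

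$$MSE_0(\beta)=\|\beta-a\|^2+\text{constant}.$$

We always take $a$ to be a nonzero multiple of a coordinate vector $\mathbf e_j$, so the Lasso path has one breakpoint. The three constructions below consequently have all the properties in Proposition 1.

Each construction uses $k$ steps, $p$ variables and at most $mp\le L$ constraints. By Proposition 3, its final probe alternates at least $(2m-1)^k\ge(L/(2p))^k$ times.

*Theorem 1.* Take $\sigma=0$. Perform the opening step, then $p-1-k$ paired steps, and then $2k-p$ curved steps. The definition of $k$ gives $0\le2k-p\le r$. By (11), there are at most $\max\{1,2k-p\}\le r$ distinct constraint matrices.

The constraints do not depend on $t$, and the objective is $\|\beta-2\mathbf e_1\|^2+\lambda\|\beta\|_1$ with $\lambda=4-2t$. The program is therefore an instance of (2) with fixed thresholds. Lemma 4, applied to the final probe minus a suitable constant, gives at least $(L/(2p))^k/(K+2)$ pieces. Since $k\ge p/2$, this is at least $(cL/p)^k$.

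*Theorem 2.* Take $\sigma=1$. Perform $p-k$ paired steps and then $2k-p$ curved steps, using (6) in the last step. Again $0\le2k-p\le r$, so there are at most $r$ distinct constraint matrices. We obtain a regular program

$$\min_\beta\ \|\beta\|_1+2\beta_p\quad\text{s.t.}\quad W_l(\beta)-\rho_l\le t\quad\text{for all }l, \tag{15}$$

where $W_l(\beta)=(\beta-\mu_l)'D_l(\beta-\mu_l)$. Each $D_l$ is diagonal, and its last diagonal entry is $1$.

For a large number $R$, put

$$a=-2R\,\mathbf e_p,\qquad MSE_l=W_l+\omega_l,\qquad\omega_l=\frac{(1-\gamma)W_l(-R\,\mathbf e_p)-\rho_l}{\gamma}.$$

The numbers $\omega_l$ are positive for large $R$, so these functions come from data. Consider the penalties

$$\lambda=2R-2\Delta,\qquad \Delta=\frac t{2(1-\gamma)R},\qquad t\in[0,1].$$

The Lasso solution is $-(R+\Delta)\mathbf e_p$. With the thresholds (3), constraint $l$ becomes

$$\begin{aligned}W_l(\beta)-\rho_l&\le(1-\gamma)\big[W_l(-(R+\Delta)\mathbf e_p)-W_l(-R\,\mathbf e_p)\big]\\&=(1-\gamma)\big[2\Delta(R+\mu_{l,p})+\Delta^2\big]\\&=t+O(1/R),\end{aligned}$$

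uniformly in $t$. After removing a constant and dividing by $2R$, the objective is

$$\frac{\|\beta\|^2}{2R}+2\beta_p+\Big(1-\frac\Delta R\Big)\|\beta\|_1 .$$

These programs converge to (15) as $R\to\infty$. For large $R$ they are strictly feasible for all $t\in[0,1]$, and hence on an open interval $J$ containing the corresponding penalties. By Lemma 1, the alternations of the final probe persist. Since $t$ is affine in $\lambda$, Lemma 4 gives at least $(cL/p)^k$ pieces.

*Theorem 3.* Take $\sigma=0$. Here $p-1\le2k\le p+r-1$. If $2k=p-1$, perform $k$ paired steps. Otherwise, perform the opening step, then $2k-p$ curved steps, and then $p-1-k\ge1$ paired steps. In either case, (11) gives at most $r$ distinct constraint matrices.

Use (6) in the last step, and replace its two variables by

$$\beta_{p-1}=\frac{z_1+z_2}{\sqrt2},\qquad\beta_p=\frac{z_1-z_2}{\sqrt2}.$$

This change preserves $\|z\|^2$, and hence all the constraint matrices. It turns $\sqrt2\|z\|_\infty$ into $|\beta_{p-1}|+|\beta_p|$. The objective is therefore $\|\beta-2\mathbf e_1\|^2+\lambda\|\beta\|_1$ with $\lambda=4-2t$, and the thresholds are fixed. By Proposition 3, $\hat\beta_p$ reverses sign at least $(2m-1)^k$ times. By continuity, each reversal gives a different support change. ∎
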